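\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\g}{\tilde g}
\newcommand{\Cech}{\textnormal{\v{C}}}
\newcommand{\dc}{\textnormal{D\v{C}}}
\newcommand{\rcov}{r^{\textnormal{cover}}}
\newcommand{\rcvx}{r^{\textnormal{convex}}}

\title{A Short Proof of Convergence for the\\ Density-Scaled \v{C}ech Complex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hickok's convergence theorem for the density-scaled
\v{C}ech complex. The theorem says that this complex, built on $N$ random points
of a compact Riemannian manifold $M$, has the homotopy type of $M$ on an interval
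of filtration values that exhausts $(0,\infty)$ in probability as $N\to\infty$.
The main task is to bound the radius at which balls around the sample cover $M$.
The original proof uses the random covering theorem of Flatto and Newman, and the
usual elementary alternative uses a net, a packing estimate, and a union bound.
We instead draw one more sample point and estimate in two ways the probability
that it lands far from the others. The argument allows every scaling factor that
the original theorem allows, and it does not need $M$ to be connected.
\end{abstract}

\section{Introduction}

A basic problem of topological data analysis is to recover the topology of a
manifold $M$ from a finite random sample $X$. The \v{C}ech complex does this by
recording which balls of radius $r$ around the sample points intersect. It has
the right homotopy type when the balls are large enough to cover $M$ and small
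enough to be convex. For a fixed metric, the second requirement puts a ceiling on
$r$ that no amount of data will raise, so small features of $M$ can be hard to
tell from noise.

Hickok \cite{hickok} removed this ceiling by changing the metric. If $(M,g)$ has
dimension $n$ and $X$ consists of $N$ independent points with density $f$, her
\emph{density-scaled \v{C}ech complex} uses the metric $(\alpha(N)f)^{2/n}g$. The
factor $f$ makes the sample uniform, and the factor $\alpha(N)$ inflates the
manifold as the sample grows. Her main theorem \cite[Theorem 3]{hickok} has three
parts. The complex is homotopy-equivalent to $M$ between the coverage radius and
the convexity radius; the convexity radius tends to infinity; and the coverage
radius tends to zero in probability. The first two parts follow at once from
classical facts. Nearly all of the work goes into the third.

\subsection{Contributions}

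We prove all three parts (Theorem \ref{thm:main}). We obtain the first two as in
\cite{hickok}, and we reduce the third to one line. Suppose that every ball of
radius $s$ has probability at least $p$, and let $y$ be one additional sample
point. Then
\begin{equation}\label{eq:idea}
  p\cdot\p\Big[\sup_{z\in M}d(z,X)>2s\Big]\;\le\;\p\big[d(y,X)>s\big]\;\le\;(1-p)^N .
\end{equation}
The left inequality comes from conditioning on $X$ and the right one from
conditioning on $y$. The choice $p=(\log N)/N$ then gives the theorem.

The connectedness hypothesis of \cite{hickok} plays no role, so the result also
covers that paper's motivating example of two disjoint circles. As a supplement,
we recover the asymptotic value of the coverage radius that is found in
\cite[Lemma 2]{hickok}, again without any covering theorem.

\subsection{Related Work}

The proof in \cite{hickok} starts from the tail bounds of Flatto and Newman
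\cite{flatto} for the number of random balls that it takes to cover a manifold.
Following Bobrowski and Weinberger \cite{bw}, it converts these bounds into a
coverage threshold for $N$ balls, first for unit volume and then for arbitrary
volume, and it applies this threshold to the scaled metric. Still finer results
on random coverage are due to Janson \cite{janson} and to Penrose and Yang
\cite{py}.

The theorem needs only the order of magnitude of the coverage radius. The
simplest earlier proof of such a bound that we know is the net argument, as given
by Reznikov and Saff \cite[Theorem 2.1]{rs}. Versions of it appear in
\cite{nsw,cglm}, and it remains the standard tool (see, e.g.,
\cite[Lemma 17]{mm}). One chooses a maximal separated subset of $M$, shows that
it is a net, bounds its size by packing disjoint balls of a smaller radius, moves
any hole in the sample to a net point, and sums over the net the probability of
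an empty ball. Equation \eqref{eq:idea} retains only the triangle inequality and
the probability of one empty ball. There is no auxiliary set to construct or to
count. The bound is also slightly better. When balls of radius $s$ have
probability at least $cs^n$, the net argument of \cite{cglm} bounds the
probability of a hole of radius $2s$ by $2^n(cs^n)^{-1}e^{-Ncs^n}$, and
\eqref{eq:idea} gives this without the factor $2^n$.

Each half of \eqref{eq:idea} has precedents. Computing moments of the uncovered
volume by Fubini's theorem goes back to Robbins \cite{robbins}. It is a basic
method for coverage processes \cite{hall}, as is the second-moment argument that
we use in Section \ref{sec:rate}. The observation that a large hole contains a
whole ball of centers of smaller holes was used by Bourgain, Rudnick, and Sarnak
\cite[Section 5.2]{brs} to bound the covering radius of lattice points on the
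sphere; see also \cite[Section 2.4]{ks}. We know of no reference for
\eqref{eq:idea} itself, although it may well be folklore. Our point is that it
is all the probability that Hickok's theorem requires.

\subsection{Organization}

Section \ref{sec:background} states the classical facts that we use, and Section
\ref{sec:defs} recalls Hickok's construction. Section \ref{sec:convergence}
proves the convergence theorem. Section \ref{sec:rate}, on which that proof does
not depend, gives the asymptotics of the coverage radius, and Section
\ref{sec:discussion} contains closing remarks. The appendix verifies the
classical facts in the exact form in which we state them.

\section{Background}\label{sec:background}

Manifolds are smooth, have no boundary, and have dimension $n\ge1$. They need not
be complete or connected. In this section, $M$ is a Riemannian manifold with
distance function $d$ (infinite between different components), and
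$X=\{x_1,\dots,x_N\}$ is a point cloud in $M$. We write
$B(x,r):=\{y\in M\mid d(x,y)\le r\}$ and $d(y,X):=\min_i d(y,x_i)$.

\subsection{\v{C}ech Complexes}

The \emph{nerve} of sets $A_1,\dots,A_N$ is the simplicial complex whose
simplices are the nonempty $J\subseteq\{1,\dots,N\}$ for which
$A_J:=\bigcap_{j\in J}A_j$ is nonempty.

\begin{definition}
The \emph{\v{C}ech complex} $\Cech(M,d,X)_r$ is the nerve of
$B(x_1,r),\dots,B(x_N,r)$. The \emph{coverage radius} of $X$ is the infimum of
the $r$ for which these balls cover $M$. It equals $\sup_{z\in M}d(z,X)$.
\end{definition}

We use the Nerve Theorem in the following form (see Appendix \ref{app:nerve}).

\begin{theorem}[Nerve Theorem]\label{thm:nerve}
Let $A_1,\dots,A_N$ be closed subsets of $M$ whose interiors cover $M$. If every
nonempty $A_J$ is contractible, then their nerve is homotopy-equivalent to $M$.
\end{theorem}

\subsection{Riemannian Geometry}

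A set $C\subseteq M$ is \emph{(geodesically) convex} if any two of its points are
joined by exactly one minimizing geodesic of $M$ and this geodesic lies in $C$.
Intersections of convex sets are convex. The \emph{convexity radius} of $M$ is
the supremum of the $r$ such that all balls of radius less than $r$ are convex.
We write $v_n$ for the volume of the unit ball of $\mathbb{R}^n$. The next
proposition collects three standard facts, the second of which goes back to
Whitehead \cite{whitehead}. Short proofs are in Appendix \ref{app:geometry}.

\begin{proposition}\label{prop:geometry}
Let $M$ be an $n$-dimensional Riemannian manifold.
\begin{enumerate}
\item[(a)] Every nonempty closed convex subset of $M$ is contractible.
\item[(b)] If $M$ is compact, its convexity radius is positive.
\item[(c)] If $M$ is compact, then $\operatorname{vol}B(x,s)/(v_ns^n)\to1$ as
$s\to0$, uniformly in $x$.
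\end{enumerate}
\end{proposition}

\section{The Density-Scaled \v{C}ech Complex}\label{sec:defs}

Let $(M,g)$ be an $n$-dimensional Riemannian manifold with Riemannian measure
$dV$, let $f:M\to(0,\infty)$ be a smooth probability density, and let
$\mu:=f\,dV$. From now on, $X$ consists of $N$ independent points with law $\mu$.
As in \cite{hickok}, the scaling factor $\alpha$ is any positive function with
\begin{equation}\label{eq:alpha}
  \alpha(N)\to\infty \quad\text{and}\quad \frac{\alpha(N)\Lambda^*}{N}\to0,
  \qquad\text{where }\Lambda^*:=\log N+(n-1)\log\log N .
\end{equation}

\begin{definition}[Hickok \cite{hickok}]
The \emph{density-scaled metric} is $\g_N:=(\alpha(N)f)^{2/n}g$. The
\emph{density-scaled \v{C}ech complex} $\dc(M,g,f,X)$ is the \v{C}ech complex of
$X$ in $(M,\g_N)$.
\end{definition}

We denote the convexity radius of $(M,\g_N)$ by $\rcvx_N$ and the coverage radius
of $X$ in $(M,\g_N)$ by $\rcov_N$. It is convenient to measure both in the metric
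$h:=f^{2/n}g$, which does not depend on $N$. The Riemannian measure of $h$ is
$\mu$, because $\sqrt{\det h}=f\sqrt{\det g}$ in any chart. Let $\kappa$ be the
convexity radius of $(M,h)$, and let $\rho_N$ be the coverage radius of $X$ in
$(M,h)$. Passing from $h$ to $\g_N$ multiplies all lengths by $\alpha(N)^{1/n}$,
so
\begin{equation}\label{eq:scaling}
  \rcvx_N=\alpha(N)^{1/n}\kappa,\qquad \rcov_N=\alpha(N)^{1/n}\rho_N .
\end{equation}

\section{Convergence of the Density-Scaled \v{C}ech Complex}\label{sec:convergence}

The following is \cite[Theorem 3]{hickok}, except that part (iii) is stated there
only for connected $M$.

\begin{theorem}\label{thm:main}
Let $M$, $g$, $f$, $X$, and $\alpha$ be as in Section \ref{sec:defs}.
\begin{enumerate}
\item[(i)] The complex $\dc(M,g,f,X)_r$ is homotopy-equivalent to $M$ whenever
$\rcov_N<r<\rcvx_N$.
\item[(ii)] For compact $M$, we have $\rcvx_N\to\infty$ as $N\to\infty$.
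\item[(iii)] For compact $M$, we have $\rcov_N\to0$ in probability as
$N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the $\g_N$-balls of radius $r$ around the points of $X$. Their
interiors cover $M$ because $r>\rcov_N$. Their nonempty intersections are closed
and convex because $r<\rcvx_N$, so they are contractible by Proposition
\ref{prop:geometry}(a). Theorem \ref{thm:nerve} applies.

(ii) Proposition \ref{prop:geometry}(b) gives $\kappa>0$. Now use
\eqref{eq:scaling} and $\alpha(N)\to\infty$.

(iii) By Proposition \ref{prop:geometry}(c), there is a $c>0$ such that, for all
small $s$, every $h$-ball of radius $s$ has $\mu$-measure at least $cs^n$. For
large $N$, choose $s$ so that $cs^n=(\log N)/N$. Lemma \ref{lem:extra} below,
with $t=s$, gives
\[
  \p[\rho_N>2s]\le\frac{N}{\log N}\Big(1-\frac{\log N}{N}\Big)^N\le\frac1{\log N}.
\]
By \eqref{eq:scaling}, with probability at least $1-1/\log N$ we therefore have
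\[
  \rcov_N\le2\Big(\frac{\alpha(N)\log N}{cN}\Big)^{1/n}.
\]
The right side tends to $0$ by \eqref{eq:alpha}, since $\log N\le\Lambda^*$ for
$N\ge3$.
\end{proof}

In the lemma and in Section \ref{sec:rate}, $M$ is compact, distances and balls
are those of $h$, and $p(s):=\inf_{x\in M}\mu(B(x,s))$.

\begin{lemma}[One Extra Point]\label{lem:extra}
For all $s,t>0$,
\[
  p(t)\,\p[\rho_N>s+t]\le(1-p(s))^N .
\]
\end{lemma}

\begin{proof}
Draw a point $y$ from $\mu$ independently of $X$, and let $E$ be the event
$d(y,X)>s$.

First fix $y$. Then $E$ says that each of the $N$ points of $X$ misses $B(y,s)$.
Hence $\p[E]\le(1-p(s))^N$.

Now fix $X$ instead. If $\rho_N>s+t$, then some $z\in M$ has $d(z,X)>s+t$. By the
triangle inequality, $E$ occurs whenever $y\in B(z,t)$, and this has probability
at least $p(t)$. Hence $\p[E]\ge p(t)\,\p[\rho_N>s+t]$.
\end{proof}

\section{Asymptotics of the Coverage Radius}\label{sec:rate}

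The route through \cite{flatto} yields a by-product that is not part of Theorem
\ref{thm:main}. It shows that $\rcov_N$ is asymptotic to
$r_N^*:=\big(\alpha(N)\Lambda^*/(Nv_n)\big)^{1/n}$ \cite[Lemma 2]{hickok}; see
also \cite{janson,rs,py}. This too can be proved directly.

\begin{proposition}\label{prop:rate}
For compact $M$, we have $\rcov_N/r_N^*\to1$ in probability.
\end{proposition}

\begin{proof}
For $a>0$, define $s_a=s_a(N)$ by $v_ns_a^n=a(\log N)/N$. By \eqref{eq:scaling}
and $\Lambda^*/\log N\to1$, it suffices to show that $\p[\rho_N>s_a]$ tends to
$0$ if $a>1$ and to $1$ if $a<1$. By Proposition \ref{prop:geometry}(c), for each
fixed $a$,
\begin{equation}\label{eq:mass}
  \mu(B(y,s_a))=(a+o(1))\frac{\log N}{N}\qquad\text{uniformly in }y .
\end{equation}

\emph{Case 1: $a>1$.} Fix $b\in(1,a)$. The radius $t:=s_a-s_b$ is a constant
multiple of $s_1$, so $p(t)\ge1/N$ for large $N$. Lemma \ref{lem:extra} gives
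$\p[\rho_N>s_a]\le N(1-p(s_b))^N=N^{1-b+o(1)}\to0$.

\emph{Case 2: $a<1$.} Let $E_y$ be the event $d(y,X)>s_a$, let
$m(y):=\mu(B(y,s_a))$, and let $U:=\int_M\mathbf{1}_{E_y}\,d\mu(y)$ be the
uncovered volume. Since $\p[E_y]=(1-m(y))^N$, Equation \eqref{eq:mass} gives
$\e U=N^{-a+o(1)}$. If $d(y,z)>2s_a$, then $B(y,s_a)$ and $B(z,s_a)$ are
disjoint, so
\[
  \p[E_y\cap E_z]=(1-m(y)-m(z))^N\le\p[E_y]\,\p[E_z].
\]
For all other pairs, we use $\p[E_y\cap E_z]\le\p[E_y]$. Integrating over $y$ and
$z$ gives $\operatorname{Var}U\le\e U\cdot\sup_y\mu(B(y,2s_a))$, and the supremum
is $O((\log N)/N)$. By Chebyshev's inequality,
\[
  \p[\rho_N\le s_a]\le\p[U=0]\le\frac{\operatorname{Var}U}{(\e U)^2}
  \le N^{a-1+o(1)}\to0 . \qedhere
\]
\end{proof}

\section{Conclusions and Discussion}\label{sec:discussion}

We derived Hickok's convergence theorem from the Nerve Theorem, standard
properties of geodesic balls, and one application of Fubini's theorem. No sharp
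coverage threshold is needed, because condition \eqref{eq:alpha} depends only on
the order of magnitude of $\Lambda^*$. Accordingly, we have not reproved the
second-order threshold in \cite[Corollary 1]{hickok}.

The proof of Lemma \ref{lem:extra} works for any Borel probability measure on a
separable metric space. The bound $\rho_N=O\big(((\log N)/N)^{1/n}\big)$ in
probability therefore holds whenever small balls have measure at least $cs^n$.
This may be useful for the spaces of varying local dimension whose study is
proposed in \cite[Section 9]{hickok}. There one would still need a substitute for
the convexity radius.

\appendix
\section{Appendix}

Nothing in this appendix is new. The proof in \cite{hickok} quotes the Nerve
Theorem and Proposition \ref{prop:geometry}(a,b), and a proof by nets needs these
together with a volume bound such as Proposition \ref{prop:geometry}(c). We
include the details because the balls are closed and, in Theorem
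\ref{thm:main}(i), the manifold may be incomplete.

\subsection{The Nerve Theorem}\label{app:nerve}

\begin{proof}[Proof of Theorem \ref{thm:nerve}]
We follow the usual argument \cite{segal}, \cite[Section 4.G]{hatcher}. Let
$\Delta\subseteq\mathbb{R}^N$ be the standard simplex. The \emph{blowup complex}
of the cover is
\[
  Z:=\{(y,w)\in M\times\Delta\mid y\in A_j\text{ whenever }w_j>0\}.
\]
For any cover whose nonempty finite intersections are contractible, the
projection $(y,w)\mapsto w$ is a homotopy equivalence from the blowup complex to
the nerve \cite[Theorem 5.9, part 2(a)]{bkrr}. Let $\phi:M\to\Delta$ be a
partition of unity subordinate to the interiors of the $A_j$. The homotopy
$(y,(1-\tau)w+\tau\phi(y))$, for $0\le\tau\le1$, stays in $Z$. It is a
deformation retraction of $Z$ onto the graph of $\phi$, which is homeomorphic
to $M$.
\end{proof}

\subsection{Riemannian Geometry Facts}\label{app:geometry}

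We use only basic properties of geodesics and the exponential map
\cite{petersen}. For compact $M$, let $\iota>0$ be the injectivity radius.

\begin{proof}[Proof of Proposition \ref{prop:geometry}]
(a) Let $C$ be closed and convex, and fix $x\in C$. For $y\in C$, let
$u(y)\in T_xM$ be the initial velocity of the minimizing geodesic $[0,1]\to C$
from $x$ to $y$. The map $(y,t)\mapsto\exp_x(tu(y))$ contracts $C$, provided that
$u$ is continuous. Since $|u(y)|=d(x,y)$ is locally bounded, it suffices to show
that $y_k\to y$ in $C$ and $u(y_k)\to w$ imply $w=u(y)$. For small $t>0$, the
point $z:=\exp_x(tw)=\lim_k\exp_x(tu(y_k))$ lies in $C$ and satisfies
$d(z,y)=(1-t)|w|$. Follow the geodesic with initial velocity $w$ from $x$ to $z$,
and then the minimizing geodesic from $z$ to $y$. This path has length
$|w|=d(x,y)$, so it is a minimizing geodesic. Uniqueness gives $w=u(y)$.

(b) The function $d^2$ is smooth on $\{d<\iota\}\subseteq M\times M$, and the
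Hessian of $d(x,\cdot)^2$ at $x$ is twice the metric. By compactness, there is a
$\delta\in(0,\iota/3)$ such that this Hessian is positive definite on
$B(x,3\delta)$ for every $x$. Let $s\le\delta$. Two points of $B(x,s)$ are at
distance at most $2\delta<\iota$, so a unique minimizing geodesic joins them, and
it stays in $B(x,3\delta)$. The function $d(x,\cdot)^2$ is convex along this
geodesic and is at most $s^2$ at its ends. The geodesic therefore stays in
$B(x,s)$.

(c) For $s<\iota$, the volume of $B(x,s)$ is the integral of the Jacobian of
$\exp_x$ over $\{u\in T_xM\mid |u|\le s\}$. This Jacobian is continuous on $TM$
and equals $1$ on the zero section, which is compact. It therefore tends to $1$
uniformly as $|u|\to0$.
\end{proof}

\end{document}
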